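# On the Chvátal Rank of Large Formulations in Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chvátal, Cook, and Hartmann proved that the customary relaxations of nine combinatorial problems have unbounded rank. We show that no other relaxation in the same variables has small rank unless it is enormous. For some $\varepsilon>0$ and all large $n$, each of the nine problems has an instance of size $n$, with $N$ variables, such that every formulation in these variables with at most $N^{\varepsilon N}$ inequalities has rank at least $\varepsilon n^2$ (stable set, set covering, set partitioning, knapsack), $\varepsilon n^3$ (both traveling-salesman problems), or $\varepsilon n^{7/2}$ (maximum cut, bipartite subgraph, acyclic subdigraph). With $N^N$ inequalities, rank zero is attainable. For formulations inside the unit cube we prove matching upper bounds, except that a factor $\log n$ remains for the last two problems.

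## 1. INTRODUCTION

When an integer program needs many rounds of cutting planes, is the problem to blame, or the formulation? Could a new class of valid inequalities make the rank small? How large would that class have to be?

For a polyhedron $P$ in $\mathbf R^N$, let $P'$ consist of the points of $P$ that satisfy $c^Tx\le\beta$ whenever $c$ and $\beta$ are integral and $c^Tx<\beta+1$ holds throughout $P$. Write $P^{(0)}=P$ and $P^{(j)}=(P^{(j-1)})'$. A *formulation* of a set $X\subseteq\{0,1\}^N$ is a finite system of rational linear inequalities in $\mathbf R^N$ whose solution set $P$ satisfies $P\cap\mathbf Z^N=X$. Additional variables are not allowed. Its *rank* is the least $j$ with $P^{(j)}=\operatorname{conv}X$.

Chvátal, Cook, and Hartmann (1989) bounded the rank of particular formulations of nine problems from below. The table gives the order of their bounds and defines a function $\rho$.

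| Problem | Their bound | $\rho(n)$ |
|---|---|---|
| stable set, set covering, set partitioning, knapsack | $n$ | $n^2$ |
| maximum cut, bipartite subgraph | $n$ | $n^{7/2}$ |
| acyclic subdigraph | $n^{3/2}$ | $n^{7/2}$ |
| asymmetric and symmetric traveling salesman | $n$ | $n^3$ |

In the first row, an instance of size $n$ is a graph, a zero-one matrix, or a knapsack constraint, with $N=n$ variables. In the other rows it is the complete graph or digraph on $n$ vertices, with one variable for each edge or arc.

**THEOREM 1.1.** *There is a positive $\varepsilon$ such that, for all sufficiently large $n$, each of the nine problems has an instance of size $n$ for which every formulation with at most $N^{\varepsilon N}$ inequalities has rank at least $\varepsilon\rho(n)$.*

**THEOREM 1.2.** *For every feasible instance of size $n$, every formulation contained in $[0,1]^N$ has rank $O(\rho(n)\log n)$ in the bipartite-subgraph and acyclic-subdigraph problems, and rank $O(\rho(n))$ in the other seven.*

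A zero-one polytope in $\mathbf R^N$ has at most $N!+2N$ facets (Bárány; see Ziegler 2000). So $N^N$ inequalities suffice for rank zero, and the limit on size in Theorem 1.1 is best possible apart from the value of $\varepsilon$. Below that limit the inequalities are arbitrary, and they may be chosen after the instance. For example, one may start from any of the customary formulations and add every valid inequality with integer coefficients of absolute value at most $N^{\varepsilon/2}$.

The closest earlier results concern general polytopes in the unit cube. Eisenbrand and Schulz (2003) proved that their rank is $O(N^2\log N)$. Del Pia (2026) improved this to $O(N^2)$, which gives Theorem 1.2 for the first four problems. Rothvoß and Sanità (2017) obtained rank $\Omega(N^2)$ for the convex hull of a knapsack polytope and one fractional point. We follow them in combining Lemma 2.1 of Chvátal, Cook, and Hartmann with a normal vector that short integer vectors approximate badly.

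To handle all formulations at once, we construct $N^{\Omega(N)}$ points that survive many rounds, no two of which violate the same valid inequality. This is a fractional version of the hiding sets of Kaibel and Weltge (2015). It requires $N^{\Omega(N)}$ facets; on zero-one polytopes with that many facets, see Castillo and Ferroni (2026). Other borrowed ideas are credited where they occur.

Section 3 gives a criterion for high rank, Sections 4–6 verify it for the nine problems, and Section 7 proves Theorem 1.2.

Throughout, $n$ is sufficiently large and implied constants are absolute. Unit vectors are written $e_b$. For matrices, $\langle\cdot,\cdot\rangle$ is the entrywise inner product, $\|W\|$ is the operator norm, and $\|E\|_*=\max\{\langle E,W\rangle:\|W\|\le1\}$.

## 2. THREE LEMMAS

A *partitioning system* is a system of equations in zero-one variables, each stating that a sum of at most four distinct variables equals 1. Our first lemma encodes a circuit so that, on average, its internal variables are affine functions of its input. It uses the masking of circuits developed in cryptography (Ishai, Sahai, and Wagner 2003; Trichina 2003).

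**LEMMA 2.1.** *Let a nonempty proper subset $S$ of $\{0,1\}^r$ be recognized by a Boolean circuit with $q$ gates of fan-in at most two. There are a partitioning system with $O(r+q)$ variables and equations, and an affine map $\varphi$, such that*

(i) *the projection of the solutions onto the first $r$ variables is $S$;*

(ii) *$8\varphi$ has integer coefficients, and for each $u\in S$ some probability distribution on the solutions extending $u$ has mean $\varphi(u)$.*

*Proof.* We may assume that each node of the circuit is an input or the conjunction of two distinct, possibly negated, earlier nodes, and that the output is a possibly negated node.

We build a second circuit, in which each node $g$ is represented by two *shares* whose sum modulo 2 is $g$. The first share is a new free bit $r_g$, and negation is done by complementing a share. If $g$ is an input, the second share is $g\oplus r_g$. If $g$ is a conjunction of operands with shares $a_0,a_1$ and $b_0,b_1$, compute $p_{ij}=a_i\wedge b_j$ and let the second share be
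$$(((r_g\oplus p_{00})\oplus p_{01})\oplus p_{10})\oplus p_{11}.$$

Give each bit $x$ of the second circuit a complement $\bar x$, with $x+\bar x=1$. For each gate with operands $x,y$ and result $z$, introduce four variables of sum 1, indicating the four values of $(x,y)$. For each of $x,y,z$, require its complement plus the indicators that give it value 1 to sum to 1. Finally, require the two shares of the output to sum to 1. This proves (i).

Fix $u\in S$ and choose the bits $r_g$ independently and uniformly. The mean of the solution is an affine function of the joint distributions of the operands of the gates. At a gate $g\oplus r_g$, this distribution is affine in $u$, with denominator 2. At a gate $a_i\wedge b_j$, the operands are independent and uniform. At every other gate they are independent, the first is uniform, and the second equals 1 with probability $1/4$. This proves (ii). ∎

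**LEMMA 2.2.** *For every $\eta>0$ there is a $\delta>0$ such that, for all $r$,*

(i) *at most $2^{\eta r}$ vectors $z\in\mathbf Z^r$ have $\|z\|_1\le\delta r$;*

(ii) *at most $2^{\eta r^2}$ integer $r\times r$ matrices $E$ have $\|E\|_*\le\delta r^{3/2}$.*

*Proof.* For $0<\tau<1$, summing $\tau^{\|z\|_1}$ bounds the number in (i) by $\tau^{-\delta r}((1+\tau)/(1-\tau))^r$. Choose first $\tau$ and then $\delta$ small.

For (ii), take a maximal family of such matrices with pairwise Euclidean distances at least $\sqrt\delta\,r$, and let $q$ be its size. Let $G$ have independent standard Gaussian entries. Sudakov's inequality and the bound $\mathbb E\|G\|\le2\sqrt r$ (Vershynin 2018, Chapter 7) give
$$\sqrt\delta\,r\sqrt{\log q}=O\big(\mathbb E\max_E\langle G,E\rangle\big)=O(\delta r^2).$$
Hence $\log q=O(\delta r^2)$. Every matrix counted in (ii) differs from a member of the family by an integer matrix whose squared entries, and hence whose absolute entries, sum to at most $\delta r^2$. Now apply (i). ∎

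**LEMMA 2.3.** *Let $m>K$ be positive integers, let $\phi$ be real, and let $0\le T<\sqrt K-2$. There are at most $3(T+2)\sqrt K\log_2(2Km)$ primes $p\in(K,2K)$ such that $|m+p\omega|\le T$ for some $\omega\in\phi+\mathbf Z$.*

*Proof.* By Dirichlet's approximation theorem, some positive integer $q\le\sqrt K$ has $q\phi$ within $1/\sqrt K$ of an integer. If $|m+p\omega|\le T$, then a multiple of $p$ lies within $(T+2)\sqrt K$ of $qm$. At most $3(T+2)\sqrt K$ integers lie that close to $qm$. Each is between 1 and $2Km$, so it has at most $\log_2(2Km)$ prime divisors. ∎

## 3. A CRITERION FOR HIGH RANK

Let $K$ be the power of two with $n^{100}\le K<2n^{100}$, and put
$$L=2\log_2K+4,\qquad A=\Big\lfloor\frac n{C_0L}\Big\rfloor,\qquad \ell=AL,\qquad k=\Big\lfloor\frac\ell{100}\Big\rfloor .$$
The instances built in Sections 4–6 have size $O(\ell)$, and we choose the constant $C_0\ge1$ so that this size is at most $n$. Both $\ell$ and $k$ have order $n$.

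A *register* consists of $2L+1$ bits. Level 0 has one bit, of place value $-1$. For $1\le i\le L$, level $i$ has two bits, named $i$ and $i'$, each of place value $(-2)^{i-1}$. The *value* of the register is the sum of the place values of its nonzero bits. An integer between 0 and $2K^2$ is *written* in a register by putting its digits in base $-2$ in bits $1,\dots,L$ and zeros elsewhere.

A *zero set* consists of all of level $i-1$ and one bit of level $i$, where $1\le i\le L$. Its place values sum to zero. We divide the zero sets into four *classes*, according to the parity of $i$ and the choice of $i$ or $i'$. Sets in the same class are disjoint.

A *word* is a zero-one vector made of registers $0,1,\dots,A$, together with $A$ *markers* and $k$ *flags*. Its length is $R=O(\ell)$. We use three sorts of words; bits not mentioned are zero.

- In a *null word*, the registers are filled in any way that gives each of them value zero.
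- The *probe* $p(a,y)$, where $1\le a\le A$ and $y\in\{0,\dots,2K\}$, has marker $a$ equal to 1, has $y$ written in register 0, and has $\binom y2$ written in register $a$.
- The *tally* $\tau(S)$, where $S\subseteq\{1,\dots,k\}$, has the flags in $S$ equal to 1 and has $\binom{|S|+1}2$ written in register 0.

These words are recognized by a circuit of size $O(\ell)$. Indeed, it needs a bounded number of additions per register, counts of markers and flags, selection of the marked register, and two multiplications costing $O(L^2)$. Put $u^*=p(1,1)-p(1,0)$, the unit vector of bit 1 of register 0.

In the *sparse case*, let $B\in\{1,\ell\}$ and $V=\{0,e_1,\dots,e_B\}\subseteq\mathbf R^B$. In the *dense case*, let $B=\ell$ and $V=\{0,1\}^B$.

A *pair of kind 1* is $(u,v)$, where $u$ is a null word, a probe, or a tally, and $v\in V$. A *pair of kind 2* is $(u,e_b)$, where $u\in\{0,u^*\}$. The kind counts as part of the pair. The *record* of a pair is $(uv^T,t)$, where $t=1$ if the kind is 2 and $u=u^*$, and $t=0$ otherwise.

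Call a polytope $Q$ with integer vertices a *model* if there are a face $F$ of $Q$, an affine map $\pi$, and a point $\Phi_\kappa(u,v)\in F$ for each pair $(u,v)$ of each kind $\kappa$, with two properties.

**(M1)** The map $\pi$ sends each $\Phi_\kappa(u,v)$ to the record of its pair, and it sends each vertex of $F$ to some record.

**(M2)** We have $\Phi_\kappa(u,v)=f_\kappa(u)+g_\kappa(v)+\frac1{64}\Psi(uv^T)$, where $\Psi$ is a linear map with integer coefficients, independent of $\kappa$. In the sparse case, $f_1$ is affine.

If an affine map with integer coefficients takes a model one-to-one onto a face of another polytope with integer vertices, then that polytope is also a model.

**THEOREM 3.1.** *There is a constant $\delta\in(0,1)$ with the following property. Let $Q$ be a model. Put $\gamma=\delta\ell$ in the sparse case and $\gamma=\delta\ell^{3/2}$ in the dense case. If a polyhedron $P\supseteq Q$ is defined by fewer than $(k!)^B$ inequalities, then $P^{(j)}\ne Q$ for all $j\le\gamma\ell B/40$.*

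We precede the proof with a construction and five lemmas.

Let $s=(s_{ab})$ be an $A\times B$ array of primes in $(K,2K)$. Let $\sigma=(\sigma_1,\dots,\sigma_B)$ be a sequence of permutations of $\{1,\dots,k\}$. An *initial set* of $\sigma_b$ is a set $\sigma_b^{-1}(\{1,\dots,i\})$ with $0\le i\le k$.

A *test* is a product $\{u,u'\}\times\{v,v'\}$ of pairs of one kind, from the following list.

- **(T1)** Kind 1: $\{\mathbf 1_Z,0\}\times\{e_b,0\}$, for every zero set $Z$ and every $b$.
- **(T2)** Kind 1: $\{p(a,s_{ab}+1),\,p(a,s_{ab})\}\times\{e_b,0\}$, for all $a,b$.
- **(T3)** Kind 2: $\{u^*,0\}\times\{e_b,e_1\}$, for every $b$.

There are at most $5\ell B$ tests. Define $x(s,\sigma)=\frac13(x_1+x_2+x_3)\in F$ as follows.

- The point $x_1$ is the average of $\Phi$ over all tests and the four pairs of each.
- The point $x_2$ is the average of all points $\Phi_1(\tau(S),0)$ and all points $\Phi_1(\tau(S),e_b)$ with $S$ an initial set of $\sigma_b$. There are at most $2^{k+1}$ terms.
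- The point $x_3$ is the average, over the four classes, of $\mathbb E\,\Phi_1(u,v)$. Here $u$ is the indicator of the union of a uniformly random subfamily of the class, and $v$ is independent of $u$. In the dense case $v$ is uniform on $V$. In the sparse case it is 0 with probability $1/2$, and otherwise a uniformly random unit vector.

Put $d=\Psi(u^*e_1^T)$.

**LEMMA 3.2.** *If $\theta>0$, then $x(s,\sigma)+\theta d\notin Q$.*

*Proof.* For a word $u$ with register values $y_0,\dots,y_A$, markers $z_a$, and flags $\chi_i$, put
$$\alpha_b(u)=y_0-\sum_{a=1}^A\frac{y_a+\binom{s_{ab}+1}2z_a}{s_{ab}}-\sum_{i=1}^k\sigma_b(i)\chi_i .$$
This linear form vanishes on null words and equals 1 at $u^*$. Moreover,
$$\alpha_b(p(a,y))=-\frac{(y-s_{ab})(y-s_{ab}-1)}{2s_{ab}}\le0,$$
and $\alpha_b(\tau(S))\le0$, with equality when $S$ is an initial set of $\sigma_b$.

Hence the linear form $\alpha(Y,t)=\sum_b\alpha_b(Ye_b)-t$ is nonpositive on all records, and vanishes on the records of the pairs used in $x(s,\sigma)$. By (M1), $\alpha\circ\pi\le0$ on $F$, with equality at $x(s,\sigma)$.

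By (M2), $d$ is 64 times the alternating sum of $\Phi_1$ over $\{p(1,1),p(1,0)\}\times\{e_1,0\}$. So $x(s,\sigma)+\theta d$ lies in the affine hull of $F$, and $\alpha\circ\pi$ equals $64\theta$ there. Since $Q$ meets that affine hull only in $F$, the lemma follows. ∎

Given a real vector $c$, define an $R\times B$ matrix $C$ by $\langle C,Y\rangle=c^T\Psi(Y)$, and put
$$m=c^Td=(u^*)^TCe_1,\qquad h=\max_{x\in Q}c^Tx-c^Tx(s,\sigma).$$
If $c$ is integral, so are $C$ and $m$. The *value* of a test is
$$(u-u')^TC(v-v')=64\,c^T\big[\Phi(u,v)-\Phi(u',v)-\Phi(u,v')+\Phi(u',v')\big].\tag{3.1}$$
The array $E$ of the values $E_{Zb}$ of the tests (T1) is the *syndrome* of $c$.

Suppose that $y$ has weight at least $\lambda$ in a convex combination of points of $Q$ equal to $x(s,\sigma)$. Replacing $y$ by another point of $Q$ keeps the combination in $Q$, so
$$c^T(y'-y)\le h/\lambda\qquad\text{for all }y'\in Q.\tag{3.2}$$

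**LEMMA 3.3.** *Let $H$ be the largest absolute value of a test. Then $H\le n^3h$, and there are real numbers $\omega_{ab}$, for $0\le a\le A$ and $1\le b\le B$, such that*

(i) *if $u$ has $y$ written in register $a$ and is zero elsewhere, then $|u^TCe_b-y\omega_{ab}|\le3LH$;*

(ii) *$|\omega_{0b}-m|\le4H$, and $|m+s_{ab}\omega_{ab}|\le13LH$ for $a\ge1$;*

(iii) *for integral $c$, the residues of the $\omega_{ab}$ modulo 1 depend only on the syndrome, and they vanish if the syndrome does.*

*Proof.* Each pair of a test has weight at least $1/(60\ell B)$ in $x(s,\sigma)$. So (3.1) and (3.2) give $H=O(\ell Bh)$, and hence $H\le n^3h$.

Fix register $a$ and column $b$. Let $\omega_{ab}$ be the entry of $C$ at bit $L$ divided by $(-2)^{L-1}$. Subtract from the entry at each bit $\omega_{ab}$ times its place value, and call the remainders $r_0,r_i,r_{i'}$. Then $r_L=0$, and the remainders over each zero set have sum at most $H$ in absolute value. Comparing the two zero sets ending at level $i$ gives $|r_i-r_{i'}|\le2H$. Therefore $2|r_{i-1}|\le|r_i|+3H$ for $i\ge2$, and so $|r_i|\le3H$ for $1\le i\le L$. This proves (i).

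The bound on $r_1$ and test (T3) give $|\omega_{0b}-m|\le4H$. Test (T2) and (i) give $|\omega_{0b}+s_{ab}\omega_{ab}|\le(12L+1)H$. This proves (ii).

If two integral matrices have the same syndrome, then in each register and column their difference is a multiple of the vector of place values. The entry at level 0 shows that the multiplier is an integer. This proves (iii). ∎

Put $M=2^{\ell B/20}$.

**LEMMA 3.4.** *If $\delta$ is small enough, there is a set of at most $M$ arrays, independent of $s$ and $\sigma$, that contains the syndrome of every integral $c$ with $h\le\gamma$.*

*Proof.* Fix a class, and let $\hat E$ be the part of the syndrome belonging to it. This matrix has at most $\ell$ rows and $B$ columns. The term of $x_3$ for this class has weight $1/12$ in $x(s,\sigma)$. We alter the distribution of $(u,v)$ in that term without altering the means of $f_1(u)$ and $g_1(v)$. By (3.2), the mean of $u^TCv$ can then increase by at most $768h$.

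In the sparse case, let $u_b^+$ be the indicator of the union of the sets $Z$ in the class with $E_{Zb}>0$, and let $u_b^-$ be the indicator of the union of the others. Choose $b$ uniformly, and take $(u_b^+,e_b)$ or $(u_b^-,0)$ with equal probability. The distribution of $v$ and the mean of $u$ are unchanged, which suffices because $f_1$ is affine. The increase is $\frac1{4B}\sum|\hat E_{Zb}|$. Thus $\sum|\hat E_{Zb}|=O(\delta\ell B)$.

In the dense case we use a device of Krivine (1979). Let $W$ have the shape of $\hat E$, with $\|W\|\le1$, and let $\Gamma$ have entries $\sin(W_{Zb}/2)$. The operator norm is submultiplicative under entrywise products, so $\|\Gamma\|\le\sinh(1/2)<1$. Hence there is a centered Gaussian vector with covariance matrix
$$\begin{pmatrix}I&\Gamma\\ \Gamma^T&I\end{pmatrix}.$$
Let $\xi_Z$ and $\zeta_b$ be the signs of its components. Each of the vectors $\xi,\zeta$ is uniformly distributed, and
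$$\mathbb E\,\xi_Z\zeta_b=\frac2\pi\arcsin\Gamma_{Zb}=\frac{W_{Zb}}\pi .$$
Take $u=\sum_Z\frac12(1+\xi_Z)\mathbf 1_Z$ and $v_b=\frac12(1+\zeta_b)$. The separate distributions of $u$ and $v$ are unchanged, and the increase is $\langle\hat E,W\rangle/(4\pi)$. Thus $\|\hat E\|_*=O(\delta\ell^{3/2})$.

In either case, pad $\hat E$ with zero rows and apply Lemma 2.2. For small $\delta$, each class has at most $2^{\ell B/80}$ possible matrices. ∎

**LEMMA 3.5.** *The array $s$ can be chosen so that, for every $\sigma$, no integral $c$ has both $h\le\gamma$ and $K<m\le M$.*

*Proof.* There are at least $K^{0.9}$ primes in $(K,2K)$. Choose the $s_{ab}$ among them independently and uniformly.

Fix an integer $m\in(K,M]$ and one of the syndromes in Lemma 3.4. This fixes every $\omega_{ab}$ modulo 1. By Lemma 3.3, a vector $c$ with these data and with $h\le\gamma$ satisfies $|m+s_{ab}\omega_{ab}|\le n^5$ for all $a\ge1$ and all $b$. By Lemma 2.3, this leaves $O(n^7\sqrt K)\le K^{0.6}$ values for each $s_{ab}$. So such a $c$ exists with probability at most $K^{-0.3AB}\le2^{-\ell B/8}$. There are at most $M^2=2^{\ell B/10}$ choices of the data, and the lemma follows. ∎

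Fix such an $s$, write $x_\sigma=x(s,\sigma)$, and put $\theta_0=2^{-k}K^{-2}$.

**LEMMA 3.6.** *A linear inequality valid over $Q$ is violated by $x_\sigma+\theta_0d$ for at most one $\sigma$.*

*Proof.* Suppose that $c^Tx\le\beta$ is valid over $Q$ and is violated for two sequences $\sigma\ne\sigma'$. Then $h<\theta_0m$ for both, and so $m>0$.

For some $b$, the permutations $\sigma_b$ and $\sigma'_b$ have distinct initial sets $S$ and $S'$ of equal size. Put $U=S\cup S'$, $I=S\cap S'$, and
$$\Delta=\big(\tau(U)+\tau(I)-\tau(S)-\tau(S')\big)^TCe_b .$$
The flags cancel, and the four numbers written in register 0 have signed sum $|S\setminus S'|^2\ge1$. Since $H\le n^3\theta_0m$, Lemma 3.3 gives
$$\Delta\ge m-(12L+4)H>m/2 .$$

On the other hand, (M2) shows that $\Delta/64$ is the sum of $c^T\Phi_1$ over
$$(\tau(U),e_b),\quad(\tau(I),e_b),\quad(\tau(S),0),\quad(\tau(S'),0)$$
minus its sum over
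$$(\tau(U),0),\quad(\tau(I),0),\quad(\tau(S),e_b),\quad(\tau(S'),e_b).$$
Each of the last four pairs has weight at least $2^{-k}/6$ in $x_\sigma$ or in $x_{\sigma'}$. By (3.2), $\Delta\le64\cdot24\cdot2^k\theta_0m<m/2$, a contradiction. ∎

*Proof of Theorem 3.1.* There are $(k!)^B$ sequences $\sigma$, so Lemma 3.6 provides one with $x_\sigma+\theta_0d\in P$. Put $\theta_j=\theta_0(1+1/\gamma)^{-j}$. For $j\le\gamma\ell B/40$ we have
$$\theta_jM\ge K^{-2}\,2^{\ell B/25}\exp(-\ell B/40)\ge\gamma .\tag{3.3}$$
By Lemma 3.2, it suffices to prove that $x_\sigma+\theta_jd\in P^{(j)}$ for these $j$. We use induction.

Assume the claim for $j-1$. Since $x_\sigma\in Q\subseteq P^{(j-1)}$, convexity gives $x_\sigma+\theta_jd\in P^{(j-1)}$. Suppose that this point violates $c^Tx\le\beta$, where $c,\beta$ are integral and $c^Tx<\beta+1$ on $P^{(j-1)}$. This inequality is valid over $Q$, so $0\le h<\theta_jm$.

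If $m\le K$, then $H\le n^3h<1$, and so $H=0$ by integrality. Lemma 3.3 then makes $m$ a multiple of $s_{11}$, although $0<m\le K<s_{11}$. Hence $m>K$. If $m\le M$, then $\theta_jm>h>\gamma$ by Lemma 3.5. If $m>M$, then $\theta_jm>\gamma$ by (3.3). In both cases
$$c^T(x_\sigma+\theta_{j-1}d)=c^T(x_\sigma+\theta_jd)+\theta_jm/\gamma>\beta+1,$$
contrary to the induction hypothesis. ∎

Note that $(k!)^B=n^{\Omega(nB)}$. Theorem 1.1 therefore follows from Theorem 3.1 and Theorems 4.1, 5.1, and 6.1 below.

## 4. STABLE SETS, COVERS, PARTITIONS, AND KNAPSACKS

**THEOREM 4.1.** *There are a set-partitioning polytope, a set-covering polytope, a stable-set polytope, and a knapsack polytope in $\mathbf R^n$ that are sparse models with $B=1$.*

*Proof.* Encode the kind $\kappa$ by one bit. A circuit of size $O(\ell)$ recognizes the strings $(\kappa,u,v,uv^T,t)$ that describe a pair and its record. Apply Lemma 2.1, and let $F$ be the convex hull of the solutions of the resulting system $Dx=\mathbf 1$. Add zero columns to bring the number of variables to $n$. Let $\pi$ read off the record, and let $\Phi_\kappa(u,v)$ be the value of $\varphi$ at the string. Then (M1) and (M2) hold, so the set-partitioning polytope $F$ is a model.

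The polytope $F$ is a face of the set-covering polytope of $D$. It is a face of the stable-set polytope of the graph that joins two variables when they share an equation. Finally, if $D_i$ are the rows of $D$, then $F$ is the face of the knapsack polytope of
$$\sum_i5^iD_ix\le\sum_i5^i$$
on which equality holds, because $D_ix\in\{0,\dots,4\}$ for zero-one vectors $x$. ∎

## 5. CUTS, BIPARTITE SUBGRAPHS, AND ACYCLIC SUBDIGRAPHS

**THEOREM 5.1.** *The cut polytope, the bipartite-subgraph polytope, and the acyclic-subdigraph polytope on $n$ vertices are dense models.*

*Proof.* We first treat $\mathrm{COR}(q)=\operatorname{conv}\{xx^T:x\in\{0,1\}^q\}$.

Apply Lemma 2.1 separately to the strings $(\kappa,u)$ and to the strings $(\kappa,v)$ that occur in pairs. Let $x$ list the $q=O(\ell)$ variables of the two systems, and add an equation making the two bits for $\kappa$ equal. The pairs of each kind form a product set, so the solutions describe exactly the pairs. The squared residual of a linear equation is a nonnegative affine function of $xx^T$. Hence the solutions give the vertices of a face $F$ of $\mathrm{COR}(q)$. Each entry of the record is a product of two variables, and this defines $\pi$.

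Given a pair, draw solutions of the two systems independently from the distributions in Lemma 2.1, and put $\Phi_\kappa(u,v)=\mathbb E\,xx^T$. The diagonal blocks depend only on $(\kappa,u)$ and $(\kappa,v)$, respectively. The off-diagonal block is $\varphi_1(\kappa,u)\varphi_2(\kappa,v)^T$, where $8\varphi_1$ and $8\varphi_2$ are affine with integer coefficients. Expanding this product gives (M2). Thus $\mathrm{COR}(q)$ is a model, and so is $\mathrm{COR}(q')$ for every $q'\ge q$.

*Cuts.* The map $y_{0i}=x_i$, $y_{ij}=x_i+x_j-2x_ix_j$ takes $\mathrm{COR}(q)$ one-to-one onto the cut polytope on $q+1$ vertices (De Simone 1990).

*Bipartite subgraphs.* A bipartite graph on the vertices $1,1',\dots,r,r'$ has at most $r^2$ edges. Those with $r^2$ edges, including all edges $ii'$, span a face. They are the complete bipartite graphs that separate each $i$ from $i'$. This face is the image of the cut polytope on $r$ vertices under $y_{i'j'}=y_{ij}$, $y_{ij'}=1-y_{ij}$, $y_{ii'}=1$.

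*Acyclic subdigraphs.* We use an embedding due to Maksimenko (2017). The linear orders of $a_1,b_1,\dots,a_q,b_q$ span a face of the acyclic-subdigraph polytope. Write $[a,b]$ for the variable indicating that $a$ precedes $b$. On this face $[a,c]\le[a,b]+[b,c]$ is valid, so the equations
$$[a_j,b_i]=1,\qquad [a_i,b_j]=[a_i,b_i]+[b_i,b_j]=[a_i,a_j]+[a_j,b_j]\qquad(i<j)$$
define a smaller face.

Put $x_i=[a_i,b_i]$, and let $i<j$. If $x_i$ or $x_j$ is 1, then $[a_i,b_j]=1$. Otherwise $b_j,a_j,b_i,a_i$ occur in this order. Hence $[a_i,b_j]=x_i+x_j-x_ix_j$. All coordinates are now integer affine functions of $xx^T$, and they determine $xx^T$ affinely.

Every $x$ occurs. List the $a_i$ with $x_i=1$, then the couples $b_i,a_i$ with $x_i=0$, then the $b_i$ with $x_i=1$, each group by decreasing index. So the face is a one-to-one image of $\mathrm{COR}(q)$.

In the last two problems, we reach exactly $n$ vertices by setting the variables at unused vertices to zero. ∎

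## 6. THE TWO TRAVELING-SALESMAN PROBLEMS

Billera and Sarangarajan (1996) showed that every zero-one polytope appears as a face of an asymmetric traveling-salesman polytope. We need a face that holds $RB$ products on only $O(R+B)$ vertices.

**THEOREM 6.1.** *The asymmetric and symmetric traveling-salesman polytopes on $n$ vertices are sparse models with $B=\ell$.*

*Proof.* Describe $v\in V$ by an index $b\in\{0,\dots,B\}$, with $b=0$ for $v=0$. Let $(y_0,\dots,y_B)$ be the indicator of $b$. For $1\le j\le R+B$, let $z_j$ indicate that $b<j\le b+R$. A circuit of size $O(\ell)$ recognizes the strings $(\kappa,t,u,y,z)$ arising from pairs. Take the partitioning system constructed for it in Lemma 2.1, which includes the complements $\bar u_i$.

A *port* is a path on three vertices with arcs in both directions and no other arcs at its middle vertex. A tour passes through it either *forward* or *backward*. Every port will belong to a variable.

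Arrange *junction* vertices in a cycle, with a *section* leading from each junction to the next. There are three sorts of sections.

1. For each equation, a section offers one route for each of its variables. The route passes forward through a new port of that variable.
2. For each $i=1,\dots,R$, a section passes forward through a new port of $u_i$ or a new port of $\bar u_i$, then forward through any one of the ports $Z_1,\dots,Z_{R+B}$, and then to its final junction. The port $Z_j$ belongs to $z_j$ and is shared by these $R$ sections. The arcs of section $i$ that enter or leave $Z_j$ have *length* $j-i$.
3. For each variable, a section offers two routes: a direct arc, and a path passing backward through all ports of that variable.

This digraph has $O(\ell)$ vertices. Further sections consisting of a single arc bring the number to any larger value. Its tours span a face of the asymmetric traveling-salesman polytope.

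Given a tour, set a variable to 1 if its direct arc is used, and to 0 otherwise. Following the path in its section shows that all its ports are passed forward in the first case and backward in the second. The sections of the first sort then show that all equations hold. In particular, the ports $Z_j$ passed forward are those with $b<j\le b+R$.

The arcs entering these ports, and the arcs leaving them, give two bijections between $\{1,\dots,R\}$ and $\{b+1,\dots,b+R\}$. Each has mean length $b$. The sum of the squared lengths of these $2R$ arcs is therefore at least
$$2Rb^2=2R\sum_{r=0}^Br^2y_r,$$
with equality only if both bijections are $i\mapsto i+b$. This inequality is linear in the arc variables. Let $F$ be the face on which equality holds.

Conversely, each solution of the system gives exactly one tour in $F$, obtained by traversing the sections in order. In this tour, the arc from the port of $u_i$ to $Z_{i+r}$ has value $u_iy_r$, and the arc from the port of $\bar u_i$ to $Z_{i+r}$ has value $y_r-u_iy_r$, for $0\le r\le B$. Every other arc variable is an integer affine function of the solution.

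The record can thus be read from the arcs, which defines $\pi$. Let $\Phi_\kappa(u,v)$ be the mean tour under the distribution in Lemma 2.1. Since $y_r=v_r$ for $r\ge1$ and $y_0=1-\sum_rv_r$, conditions (M1) and (M2) hold.

For the symmetric problem, use the reduction in Karp (1972). Replace each vertex $a$ by a path $a^-a^0a^+$ and each arc $ab$ by the edge $a^+b^-$, and lengthen one of the paths to reach $n$ vertices. This maps the tours of the digraph one-to-one, by an integer affine map, onto the vertices of a face of the symmetric polytope. ∎

## 7. UPPER BOUNDS ON RANK

Let $P\subseteq[0,1]^N$ be a rational polytope with a nonempty set $X$ of integer points, and write $\beta(c)=\max_{x\in X}c^Tx$. Say that $c$ is *settled* on a set if $c^Tx\le\beta(c)$ holds there.

We use two known facts. First, $P'$ is a rational polytope, and $G'=G\cap P'$ for every face $G$ of $P$ (Schrijver 1980). Second, by Hadamard's inequality, $\operatorname{conv}X$ is defined by inequalities with integer coefficients of absolute value at most $N^N$ (see Ziegler 2000).

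The next lemma isolates an induction of Eisenbrand and Schulz (2003).

**LEMMA 7.1.** *Let $\mathcal C_0,\dots,\mathcal C_J$ be sets of integer vectors, with $\mathcal C_0$ settled on $P$. Let $g_1,\dots,g_J$ be nonnegative integers, each at most $g$. Suppose that $c^Tx\le\beta(c)+g_i$ whenever $c\in\mathcal C_i$, $x\in P$, and $\mathcal C_{i-1}$ is settled at $x$. Then $\mathcal C_J$ is settled after $2(g_1+\dots+g_J+Ng)$ rounds.*

*Proof.* We show that $\mathcal C_i$ is settled on $P^{(t)}\cap F$ for each $r$-dimensional face $F$ of the cube, where $t=2(g_1+\dots+g_i+rg)$. This is clear if $i=0$ or $r=0$.

Otherwise let $c\in\mathcal C_i$. By induction on $i+r$, after $t-2g_i$ rounds $c$ is settled at the remaining points of every proper face of $F$, and $c^Tx\le\beta(c)+g_i$ at all remaining points of $F$.

Suppose that the current bound on $F$ is an integer $\beta'>\beta(c)$. The remaining points of $F$ with $c^Tx=\beta'$ form a face $G$ of the current polytope. On $G$, every coordinate not fixed by $F$ lies strictly between 0 and 1, so $G'=\varnothing$. One round removes $G$, and a second lowers the bound to $\beta'-1$. Hence $2g_i$ rounds suffice. ∎

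Taking $\mathcal C_i=\{c\in\mathbf Z^N:\|c\|_1\le i\}$ and $g_i=1$, we find that
$$\text{every integer vector }c\text{ is settled after }2(\|c\|_1+N)\text{ rounds.}\tag{7.1}$$

For a nonempty compact set $Y$, put $W_Y(z)=\max_{x,y\in Y}z^T(x-y)$. Let $w(Y)$ be the mean of $W_Y$ over $\{-1,1\}^N$. If $z$ has independent components in $[-1,1]$ with mean zero, then
$$\mathbb E\,W_Y(z)\le w(Y).\tag{7.2}$$
To see this, round each $z_i$ independently to a sign with conditional mean $z_i$, and use convexity.

**THEOREM 7.2.** *Let $w\ge\sqrt N$.*

(i) *If $w(X)\le w$, then $P$ has rank $O(Nw)$.*

(ii) *Suppose that $X$ includes the unit vectors and consists of all zero-one vectors dominated by members of a set $Y\subseteq X$ with $w(Y)\le w$. Then $P$ has rank $O(Nw\log N)$.*

Part (i) with $w=N$ is the bound of Del Pia (2026), and we claim no priority for removing the logarithm.

*Proof.* (i) By (7.1), $O(Nw)$ rounds produce a polytope $P_0$ on which all integer vectors with $\|c\|_\infty\le\lceil N/w\rceil$ are settled. Rounding $\lceil N/w\rceil z$ to a nearest integer vector shows that $W_{P_0}(z)\le W_X(z)+w$ for $z\in[-1,1]^N$. Define a norm by
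$$\nu(z)=\max\{\|z\|_\infty,\ W_{P_0}(z)/(3w)\}.$$
By (7.2) and Markov's inequality, its unit ball $U$ fills at least half of $[-1,1]^N$. By (7.2) and unbiased random rounding, every point lies within $\nu$-distance 1 of $\mathbf Z^N$.

Let $a$ be integral with $\|a\|_\infty\le N^N$. Take the least $J$ with $4^J\ge N^{N+1}$, and put $\Lambda_i=4^{i-J}$. For $0<i<J$, choose $\lambda_i\in[\Lambda_i,3\Lambda_i]$ and $c_i\in\mathbf Z^N$ to minimize $r_i=\nu(c_i-\lambda_ia)$. Put $(\lambda_0,c_0)=(\Lambda_0,0)$ and $(\lambda_J,c_J)=(1,a)$, with $r_0,r_J$ given by the same formula. Every $r_i$ is at most 1.

Fix $r\in(0,1)$, and let $\mu(\Lambda)$ be the volume of the image of $[0,\Lambda]a+\frac r2U$ in $\mathbf R^N/\mathbf Z^N$. This volume is nondecreasing in $\Lambda$ and lies between $r^N/2$ and 1. If $0<i<J$ and $r_i>r$, then the images belonging to the intervals $[0,\Lambda_i]$ and $[2\Lambda_i,3\Lambda_i]$ are disjoint, so $\mu(\Lambda_{i+1})\ge2\mu(\Lambda_i)$. There are therefore at most $1+N\log_2(1/r)$ such indices. Integrating over $r$ gives $\sum_ir_i=O(N)$.

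Now $c_i=(\lambda_i/\lambda_{i-1})c_{i-1}+z$ with $\nu(z)\le r_i+12r_{i-1}$. Suppose that $c_{i-1}$ is settled at $x\in P_0$. Comparing $x$ with a maximizer of $c_{i-1}$ over $X$ gives
$$c_i^Tx\le\beta(c_i)+3w(r_i+12r_{i-1}).$$
Lemma 7.1, applied to $P_0$ with $\mathcal C_i=\{c_i\}$, settles $a$ in $O(J+Nw)=O(Nw)$ further rounds.

(ii) Only nonnegative vectors need to be settled. Let $\mathcal C_i=\{0,\dots,2^i\}^N$. By (7.1), $4N$ rounds settle $\mathcal C_0$.

Given $c\in\mathcal C_i$ with $i\ge1$, use (7.2) to choose $z$ with $W_Y(z)\le w$, with components $\pm\frac12$ where $c$ is odd and 0 elsewhere. Both vectors $\frac12c\pm z$ lie in $\mathcal C_{i-1}$ and attain their maxima over $X$ in $Y$. Hence
$$\beta(\tfrac12c+z)+\beta(\tfrac12c-z)\le\beta(c)+w.$$
Apply Lemma 7.1 to $P^{(4N)}$, with $g_i=\lceil w\rceil$ and $J=\lceil N\log_2N\rceil$. ∎

*Proof of Theorem 1.2.* We always have $w(X)\le N$, and for tours $w(X)\le2n$.

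By Hoeffding's inequality, a set of $q$ zero-one vectors, each with at most $r$ ones, has $w=O(\sqrt{r\log q})$. For cuts this gives $w=O(n^{3/2})$.

For linear orders we argue as de la Vega (1983) did. Halve an order repeatedly. The arcs whose ends are first separated at step $i$ number $O(n^2/2^i)$, and they form one of at most $2^{in}$ possible sets. Thus $w=O(\sum_i\sqrt{in^3/2^i})=O(n^{3/2})$.

Apply Theorem 7.2(ii) to bipartite subgraphs and acyclic subdigraphs, with $Y$ the cuts and the linear orders, respectively. Apply Theorem 7.2(i) to the other seven problems. ∎

We do not know whether the factor $\log n$ is needed in the two exceptional cases.
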